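\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{When do marriages through friends have a single peak?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the marriage market of Bolletta and Merlino, meetings through friends increase with the arrival rate of direct meetings when this rate is low, and decrease when it is high. We derive global comparative statics. With homogeneous individuals, every matching rate has exactly one peak. With two levels of education, a case so far only simulated, the rate at which educated people receive introductions from their friends is monotone or single-peaked along every branch of stable interior equilibria if the divorce probability is at most $(3-\sqrt5)/2$. No other parameter is restricted, and the bound cannot be raised. For the less educated, there are counterexamples at every divorce probability. We also give the exact condition for interior equilibria to exist at low costs, correcting an earlier claim.
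\end{abstract}

\section{Introduction}

The economic theory of marriage that began with \citet{becker1973} mostly asks which couples form. How they come to meet has changed a great deal: in the US, online dating has displaced friends as the leading channel \citep{rosenfeld2019}. \citet{BM}, henceforth BM, explain this displacement with a model in which friendship is a costly investment. Married people pass on to their single friends the dates that they do not need. More direct meetings give friends more to pass on, but also make their help less necessary.

The main result of BM, their Proposition 3, concerns homogeneous individuals.\footnote{We refer to the arXiv version dated March 2022.} It shows that socialization has one peak in the arrival rate of direct meetings. For introductions by one's friends, and for the marriage rate through friends, it signs the slope only when the arrival rate is low enough or high enough. With two levels of education, BM state that an interior equilibrium exists at low costs, and they study its comparative statics by simulation.

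Our aim is to determine what happens at all arrival rates, in both versions of the model. For homogeneous individuals, we prove that each matching rate has exactly one peak, and we show how the peaks are ordered.

With two levels of education, the set of equilibria looks quite different. Below an explicit arrival rate there is no interior equilibrium, however cheap socialization is. Above it, low costs always produce at least two. Moreover, interior equilibria disappear abruptly as direct meetings become frequent.

Our main result, Proposition \ref{prop:main}, shows that the hump shape survives this multiplicity. Suppose that the divorce probability is at most $(3-\sqrt5)/2\approx .382$; BM simulate a value of $.015$. Then, for all costs, population shares and gains from marriage, the probability that an educated single is introduced to someone by a friend never falls and then rises along a branch of stable equilibria. If the cost or the divorce probability is small enough, its highest equilibrium value is also single-peaked over the entire range of existence. Counterexamples show that the bound on divorce is the best possible, and that no such bound works for the less educated.

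The model is entirely that of BM. It builds on the job contact networks of \citet{calvo2004} and \citet{galeotti2014}, and on the linking technology of \citet{cabrales2011}. \citet{galeotti2014} obtain a similar non-monotonicity in the job separation rate, and our treatment of the homogeneous case starts from the same implicit differentiation as BM. \citet{galenianos2021} studies endogenous referral networks among heterogeneous workers, with a focus on inequality. \citet{angelis2026} derive matching functions from heterogeneous, exogenous search intensities. Abrupt changes in equilibrium socialization also occur in \citet{golub2010}, where they are driven by the value of friends of friends. We know of no earlier analytical comparative statics for the equilibria of the two-type model.

Sections \ref{sec:model} and \ref{sec:rates} recall the model and its matching rates. Section \ref{sec:hom} treats homogeneous individuals, and Section \ref{sec:het} two levels of education. Section \ref{sec:con} lists what remains open. The Appendix contains the proofs.

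\section{The model}\label{sec:model}

\subsection{Marriage formation}

There are equally many men and women, and the two sides are symmetric. A share $h$ of each side is educated (type $h$) and the rest are less educated (type $l$). An educated spouse is worth $Y>1$, a less educated spouse $1$, and being single $0$. Everyone starts out with a spouse of the same type, and divorces with probability $d\in(0,1)$. Each person then meets a potential partner of the same type directly with probability $a\in(0,1)$, the \emph{arrival rate}.

\subsection{Network formation and meetings through friends}

Before these events, each individual $i$ chooses an investment $s_i\ge0$ at unit cost $c>0$. Two people of the same gender become friends with probability $\min\{s_is_j/\sum_k s_k,1\}$, where the sum runs over that gender. A married person who has a direct meeting hands the date to a randomly chosen divorced friend, if there is one. Educated dates can go to friends of either type, while less educated dates go only to less educated friends.

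Let $\Psi_{e,e'}$ be the probability that a single of type $e$ receives a date of type $e'$ from a friend. A single can also be passed on by a married person whom he or she met directly. The probability of this event, $\Upsilon$, does not depend on the single's own investment.

\subsection{Utilities and equilibrium}

Up to terms that do not depend on $s_i$, an individual of type $e$ maximizes
\[
d(1-a)\left[Y\Psi_{e,h}+(1-\Psi_{e,h})\Psi_{e,l}\right]-cs_i ,
\]
with $\Psi_{h,l}=0$. As in BM, we work in the large-market limit and study symmetric Nash equilibria, in which everyone of type $e$ invests $s_e$. An equilibrium is \emph{interior} if all investments are positive.

Let $MU_e(s_h,s_l)$ be the marginal utility of own investment for type $e$ at a symmetric profile. An interior equilibrium is \emph{stable} if the eigenvalues of the Jacobian of $(MU_h,MU_l)$ have negative real parts. A \emph{branch} is a continuous selection of interior equilibria over an open interval of arrival rates.

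\section{Marriage rate through friends}\label{sec:rates}

Write
\[
q(y)=1-e^{-y},\qquad K=\frac{1-d}{d},\qquad A=Ka,\qquad \lambda=\frac{1-h}{h},\qquad C=\frac{Yd^2}{c}.
\]
At an interior symmetric profile, let $t=s_l/s_h$. The educated account for a share $\theta=1/(1+\lambda t)$ of total investment. The number of divorced friends of an educated person is Poisson with mean $x=ds_h$. The number of divorced, less educated friends of a less educated person is Poisson with mean $w=(1-\theta)tx$. Dividing the dates passed on by the number of potential recipients gives
\begin{equation}\label{eq:rates}
\begin{gathered}
\Psi_{h,h}=q(p),\qquad \Psi_{l,h}=q(u),\qquad \Psi_{l,l}=q(v),\\
p=A\theta q(x),\qquad u=tp,\qquad v=Aq(w).
\end{gathered}
\end{equation}
Here $p$, $u$ and $v$ are expected numbers of introductions.\footnote{The limit displayed for $\Psi_{l,l}$ in Section 4 of BM has an extra factor $1-\theta$ in the exponent. Our expression is the limit of their finite-market formula, and it is the one used in the first order condition in their Appendix.} An individual of type $e$ who deviates to $s_i$ multiplies them by $s_i/s_e$. Payoffs are therefore strictly concave in $s_i$, and
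\begin{equation}\label{eq:MU}
MU_h=d^2(1-a)\frac{Ype^{-p}}{x}-c,\qquad
MU_l=d^2(1-a)\frac{(Y-1)ue^{-u}+(u+v)e^{-u-v}}{tx}-c .
\end{equation}
Hence a profile is an interior equilibrium if and only if
\begin{align}
x&=C(1-a)pe^{-p},\label{eq:h}\\
F(p,u,v)&:=Y(e^{u-p}-1)+1-\left(1+\frac vu\right)e^{-v}=0.\label{eq:F}
\end{align}

\section{Homogeneous gains from marriage}\label{sec:hom}

Let $h=0$, and in this section write $x=ds$ and $p=Aq(x)$. Then $\Upsilon=q(x)$ and $\Psi=q(p)$. By Proposition 2 of BM, an interior equilibrium $s^*$ exists if and only if $c<d(1-d)a(1-a)$, and it is the unique solution of
\begin{equation}\label{eq:hom}
d^2(1-a)pe^{-p}=cx .
\end{equation}
BM define the marriage rate through friends as $m=\Upsilon+\Psi$. In their Appendix they also use $\tilde m=a(1-d)\Upsilon+(1-a)\Psi$, which weights each channel by the probability that it applies. We cover both.

\begin{proposition}\label{prop:hom}
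Consider a large marriage market with $h=0$ and $c<d(1-d)/4$. On the interval of arrival rates where the interior equilibrium exists, each of $s^*$, $\Upsilon$, $\Psi$, $m$ and $\tilde m$ is first strictly increasing and then strictly decreasing. The first two peak at the same point $a_s$, and the peaks satisfy
\[
a_s<\tfrac12<a_\Psi,\qquad a_s<a_m<a_\Psi,\qquad a_s<a_{\tilde m}<a_\Psi .
\]
A reduction in $c$ lowers $a_s$ and raises $a_\Psi$.
\end{proposition}

The single peak of $s^*$, and hence of $\Upsilon$, is due to BM. The rest of the proposition covers the intermediate arrival rates on which their result is silent. As direct meetings become more frequent, people first cut back on friends. Introductions by friends are the last to decline, because each remaining friend has more dates to offer.

\section{Two levels of education}\label{sec:het}

Let $h\in(0,1)$. For given $(c,d,h,Y)$, let $\cE$ be the set of triples $(a,s_h,s_l)$ such that $(s_h,s_l)$ is an interior equilibrium at arrival rate $a$. The \emph{highest} equilibrium at $a$ is the interior equilibrium with the largest $\Psi_{h,h}$. Let $A_0>0$ be the unique solution of
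\[
Y\left(e^{A_0/\lambda}-1\right)=(1+\lambda)e^{-A_0}-1 .
\]

\begin{proposition}\label{prop:ex}
Consider a large marriage market with $h\in(0,1)$.
\begin{enumerate}
\item If $Ka\le A_0$, there is no interior equilibrium for any $c>0$.
\item If $Ka>A_0$, there is $\bar c>0$ such that an interior equilibrium exists if and only if $c\le\bar c$. There are at least two if $c<\bar c$.
\item The set $\cE$ is a compact subset of $(0,1)\times(0,\infty)^2$.
\end{enumerate}
\end{proposition}

Proposition 5 of BM asserts existence at low costs without the condition $Ka>A_0$. Part 1 shows that the condition is needed; it fails, for instance, when $h=d=1/2$, $Y=2$ and $a=1/5$. When dates are scarce, the less educated have the stronger motive to socialize, since they can receive both kinds of dates. They then absorb so many educated dates that the educated withdraw.

By part 3, investments stay bounded away from zero on $\cE$. No equilibrium has $s_h>0=s_l$, because the first unit of investment would be worth $ce^p>c$ to a less educated person. So the network of the educated collapses discontinuously at the last arrival rate in $\cE$. With homogeneous individuals, it fades out continuously.

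We now state the main result. Let $d^*=(3-\sqrt5)/2$.

\begin{proposition}\label{prop:main}
Consider a large marriage market with $d\le d^*$ and any $c>0$, $h\in(0,1)$ and $Y>1$.
\begin{enumerate}
\item Each value of $\Psi_{h,h}$ occurs in an interior equilibrium for at most two arrival rates.
\item Along any branch of stable equilibria, $\Psi_{h,h}$ is strictly monotone, or first strictly increasing and then strictly decreasing. Wherever $\partial\Psi_{h,h}/\partial a\le0$ on the branch, $\partial s_h/\partial a<0$.
\item The set $\cE$ has finitely many connected components. The arrival rates in a component form an interval $[\underline a,\bar a]$. For some $a^*$, the largest value of $\Psi_{h,h}$ at $a$ within the component is strictly increasing on $[\underline a,a^*]$ and strictly decreasing on $[a^*,\bar a]$. Given $(d,h,Y)$, we have $\underline a<a^*<\bar a$ for all but finitely many $c$.
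\item There are $c_0(d,h,Y)>0$ and $d_0(h,Y)>0$ such that $\cE$ is connected or empty whenever $c<c_0$ or $d<d_0$. Part 3 then describes the highest equilibrium over its entire range of existence.
\end{enumerate}
\end{proposition}

The proof reverses the question. We fix $\Psi_{h,h}$ and ask which arrival rate delivers it, given $s_h$, when the two types have equal marginal returns. Unlike the equilibrium, this rate is unique. The key step shows that it is strictly convex in $s_h$ at the relevant points when $K$ is at least the golden ratio, which is the condition $d\le d^*$.

Both the bound on divorce and the focus on the educated are needed.

\begin{proposition}\label{prop:sharp}
Consider a large marriage market with two levels of education.
\begin{enumerate}
\item For every $d\in(d^*,1/2)$ there are $c$, $h$, $Y$ and a branch of stable, highest equilibria along which $\Psi_{h,h}$ first strictly decreases and then strictly increases.
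\item For every $d\in(0,1)$ and $Y>1$ there are $c$, $h$ and three arrival rates such that, in the highest equilibrium, each of $s_l$, $\Psi_{l,h}$ and $\Psi_{l,h}+\Psi_{l,l}$ is strictly smallest at the middle rate.
\end{enumerate}
\end{proposition}

In both examples the less educated are a small minority. Part 2 shows that the single peak which BM find for this group in their simulations depends on the parameters.

\section{Conclusions}\label{sec:con}

With homogeneous individuals, the rise and fall of meetings through friends is a global property of the model. With two levels of education and $d\le d^*$, a decline in the introductions that educated people receive from friends is never reversed along a stable branch. The same need not be true for the less educated.

We have not determined whether $\cE$ is always connected when $d\le d^*$, and our thresholds $c_0$ and $d_0$ are not explicit. Nor have we shown that $s_h$ has a single peak in the two-type model. We prove only that it is falling, along a stable branch, once $\Psi_{h,h}$ stops rising.

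\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section*{Appendix A: Proofs}

Let $B(y)=y/(e^y-1)$ and $\rho(y)=q(y)/y$, both equal to $1$ at $0$. Both are decreasing. The function $B$ is the elasticity of $q$; it is convex, and $B(y)\ge1-y/2$. We have $q(y)=y/(B(y)+y)$ and
\[
\psi(y):=y^2(\log\rho)''(y)=1-B(y)^2e^y=1-B(y)(B(y)+y)=1-\left(\frac{y/2}{\sinh(y/2)}\right)^2 .
\]
So $\psi$ is increasing, $0\le\psi\le(1-B)^2$ and $B(y)^2\le e^{-y}$. Throughout, $r=a/(1-a)$, $\varphi=(1+\sqrt5)/2$, and a hat denotes a logarithmic differential or derivative.

\begin{proof}[Proof of Proposition \ref{prop:hom}]
Take derivatives with respect to $\log a$, denoted by dots. Let $P=1/B(x)-r$ and $Q=p+r-1$, so that $P+Q>0$. From \eqref{eq:hom}, $\hat x=(1-p)\hat p-r$. Also $\hat\Upsilon=B(x)\hat x$ and $\hat p=1+\hat\Upsilon$. Hence
\[
\hat\Upsilon=-\frac{Q}{P+Q},\qquad \hat p=\frac{P}{P+Q}.
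\]
The interval of existence is symmetric about $1/2$, and $x,p\to0$ at its ends. Thus $Q<0$ near the left end and $Q>0$ for $a\ge1/2$. At a zero of $Q$, $\dot Q=p+\dot r>0$. So $Q$ has one zero $a_s<1/2$. Similarly, $P>0$ for $a\le1/2$ and $P<0$ near the right end. As $x$ falls beyond $a_s$, so does $P$, which has one zero $a_\Psi>1/2$. This proves the claims for $s^*$, $\Upsilon$ and $\Psi$. A lower $c$ raises $x$ at each $a$. It therefore raises $P$ and $Q$, which moves their zeros as stated.

The rate $m$ increases up to $a_s$ and decreases from $a_\Psi$ on. In between, $P,Q>0$ and $\dot m$ has the sign of $T-1$, where $T=Kae^{-p}P/Q$. Since $\dot Q>\dot p+r$, $-\dot P>r$ and $p+r>Q$,
\[
(P+Q)(1-\hat T)>pP+\frac{pP+r(P+Q)}{Q}+\frac{r(P+Q)}{P}>P+\left[pP+r+\frac{rQ}{P}\right].
\]
The bracket is at least $Q$. This is clear if $P\ge1$. If $P<1$, use $pP+r\ge PQ$ and $r>1-P$. So $T$ falls strictly from $\infty$ to $0$, and $m$ has one peak, in $(a_s,a_\Psi)$.

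Finally, $\tilde m=dp+(1-a)\Psi$, so
\[
\frac{\partial\tilde m}{\partial a}=\hat p\,K\Upsilon\left[d+(1-a)e^{-p}\right]-\Psi .
\]
For $a\le a_s$ we have $\hat p\ge1$ and $e^{-p}>1-p\ge r$, so this exceeds $p-\Psi>0$. For $a\ge a_\Psi$ it is negative. In between it is strictly decreasing, because $\hat p>0$ and $\Upsilon$ fall while $p$ rises.
\end{proof}

\subsection*{A change of variables}

Now let $h\in(0,1)$, and treat $(p,x,t)$ as independent variables. By \eqref{eq:rates}, they determine
\begin{equation}\label{A:var}
\begin{gathered}
u=tp,\qquad S:=p+\lambda u,\qquad \theta=p/S,\qquad w=(1-\theta)tx,\\
A=\frac{S}{q(x)},\qquad v=S\,\frac{q(w)}{q(x)}=\lambda tu\,\frac{\rho(w)}{\rho(x)} .
\end{gathered}
\end{equation}
The last expression extends $v$, and so $F$, smoothly to $x=0$. By concavity of $q$, $v/S$ lies between $1$ and $(1-\theta)t$. In particular, $v\ge\lambda u$ if $t\ge1$. Set
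\begin{gather*}
\xi=B(x),\qquad \omega=B(w),\qquad \sigma=u+v,\qquad n=\sigma-1,\\
N=\frac{Yu^2e^{\sigma-p}}{v},\qquad \chi=2-(1-\omega)(1+\theta)\in(0,2],\qquad E=N+1+n\chi .
\end{gather*}

Suppose that $F=0$. Then $Ye^{u-p}>(1+v/u)e^{-v}$, so $N>u\sigma/v$. Also
\begin{equation}\label{A:F}
Yu(e^{u-p}-1)=q(v)\,(B(v)-u).
\end{equation}
Thus $t>1$ if and only if $u<B(v)$, and $N(1-e^{p-u})=u(1-u/B(v))$. If $n<0$, then $v<1$ and $1/B(v)\le1+v$, so $1-u/B(v)>-n$. Using $1-e^{p-u}\le u-p$, we obtain
\begin{equation}\label{A:neg}
n=-b<0\quad\Longrightarrow\quad t>1,\quad p<1,\quad N>\frac{bt}{t-1},\quad E\ge N+1-2b>\sigma+\frac{b}{t-1}.
\end{equation}
Hence $E>0$ whenever $F=0$.

\begin{lemma}\label{lem:t}
For $p>0$ and $x\ge0$, the equation $F=0$ has a unique solution $t(p,x)>0$. It is smooth, $F$ has the sign of $t-t(p,x)$, and $\partial F/\partial t>0$ at the solution. As $p\to0$, $t(p,x)\to\infty$ uniformly in $x$.
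\end{lemma}

\begin{proof}
From \eqref{A:var}, $\hat A=\hat p+(1-\theta)\hat t-\xi\hat x$, $\hat w=\hat x+(1+\theta)\hat t$ and $\hat v=\hat A+\omega\hat w$. Therefore
\begin{equation}\label{A:dF}
\frac{ue^v}{v}\,\mathrm dF=(N+1)\hat u+n\hat v-\frac Nt\hat p
=E\hat t+\left[N\Big(1-\frac1t\Big)+\sigma\right]\hat p+n(\omega-\xi)\hat x .
\end{equation}
So $\partial F/\partial t>0$ at every zero. As $F\to Y(e^{-p}-1)<0$ when $t\to0$ and $F\to\infty$ when $t\to\infty$, the first claims follow. If $p\to0$ with $t(p,x)$ bounded, then $u,S,v\to0$. By \eqref{A:neg}, eventually $t>1$, so $v\ge\lambda u$ and $F\le-\lambda+o(1)$, a contradiction.
\end{proof}

From now on $t=t(p,x)$ unless stated otherwise, and $\cA(p,x)$ is the resulting value of $A$. This function depends on neither $c$ nor $d$. Interior equilibria correspond one-to-one to the solutions $p$ of
\begin{equation}\label{A:eq}
H(p,C(1-a))=Ka,\qquad\text{where } H(p,L)=\cA(p,Lpe^{-p}).
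\end{equation}
Define $\Sigma$ and $z$ by $\hat\cA=\Sigma\hat p-z\hat x$. Then $\Delta:=\Sigma-z(1-p)$ is the elasticity of $H$ in $p$, and $-z$ is its elasticity in $L$. By \eqref{A:dF},
\begin{equation}\label{A:el}
\begin{gathered}
z=\xi+(1-\theta)k,\qquad k:=n(\omega-\xi)/E,\\
Ez=\xi\left[N+1+n\omega(1+\theta)\right]+n\omega(1-\theta),\\
E\Sigma=\theta(N+1)+(1-\theta)N/t+n\omega(1+\theta).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:sign}
(i) $z>0$ unless $n<0$ and $w<x$. (ii) $\Sigma>0$ unless $n<0$ and $w>x$. (iii) $\Delta>0$ if $p\ge1$ or $z\le0$. (iv) If $n<0$ and $w\ge x$, then $0\le(1+\theta)k\le\xi$. (v) $z\le2$.
\end{lemma}

\begin{proof}
If $n\ge0$, then $\Sigma>0$ and $z$ is a weighted average of $\xi$ and $\omega$. Let $n=-b<0$. If $w\ge x$, then $k\ge0$ and $E>b(1-\omega)(1+\theta)$. So $(1+\theta)k\le(\xi-\omega)/(1-\omega)\le\xi$, and $\xi\le z\le2\xi$. If $w\le x$, then $z\le\xi$ and $1/t\ge1-\theta$, and \eqref{A:neg} gives
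\[
E\Sigma>\theta+b\theta+\frac{b}{t-1}-b(1+\theta)>\theta(1-b)>0 .
\]
Part (iii) follows from (i), (ii) and the fact that $n<0$ implies $p<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Let $U=A/\lambda$. The condition $A>A_0$ means $F(0,U,A)>0$, that is,
\[
YU(e^U-1)>q(A)(B(A)-U).
\]
We show that this holds at any interior equilibrium. It is trivial if $U\ge B(A)$. Otherwise $u<U<B(A)<B(v)$, so $t>1$ and $v\ge\lambda u$. Then $q(v)\ge(u/U)q(A)$, and \eqref{A:F} yields the inequality. This proves part 1.

Next, \eqref{A:var} implies
\begin{equation}\label{A:coer}
H(p,L)\ge\max\{p,\ (1+\lambda t)/L\}.
\end{equation}
By Lemma \ref{lem:t}, $H\to\infty$ as $p\to0$ or $p\to\infty$, locally uniformly in $L$. So $\underline H(L)=\min_pH(p,L)$ exists and is continuous. At a minimizer $\Delta=0$, so $z>0$ by Lemma \ref{lem:sign}. Thus $\underline H$ falls immediately to the right of every point, and is strictly decreasing. It tends to $\infty$ as $L\to0$, and to $\inf\cA$ as $L\to\infty$.

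Given $A>A_0$, let $p\to0$ and $x\to\infty$, and choose $t$ with $p(1+\lambda t)=Aq(x)$. Then $u\to U$ and $v\to A$, so eventually $F>0$, that is, $\cA(p,x)<A$. Hence $\underline H(\bar L)=A$ for a unique $\bar L$. Equation \eqref{A:eq} is solvable if and only if $C(1-a)\ge\bar L$, and has at least two solutions if the inequality is strict. This proves part 2.

Finally, \eqref{A:eq} and \eqref{A:coer} give $p\le K$ and $1+\lambda t\le KCa(1-a)$. So $a$ stays away from $0$ and $1$, and by Lemma \ref{lem:t} $p$ stays away from $0$. The solutions $(a,p)$ thus form a compact set, on which $s_h$ and $s_l$ are positive continuous functions.
\end{proof}

\subsection*{The convexity lemma}

\begin{lemma}\label{lem:key}
If $\cA(1+z)\ge\varphi$ at $(p,x)$, then $\cA_{xx}>0$ there.
\end{lemma}

\begin{proof}
Hold $p$ fixed and move along the tangent line $\epsilon\mapsto(x(1-\epsilon),A(1+z\epsilon))$ to the graph of $\cA(p,\cdot)$. On this line, define $S=Aq(x)$, $u=(S-p)/\lambda$, $w=x(S-p)^2/(\lambda pS)$ and $v=Aq(w)$. Primes denote derivatives at $\epsilon=0$. By Lemma \ref{lem:t}, $\partial F/\partial A>0$ on the graph. So it suffices to prove that $\cH:=(ue^v/v)F''<0$.

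Direct differentiation gives
\begin{equation}\label{A:der}
\begin{aligned}
u'/u&=k, & u''/u&=-W,\qquad W:=\xi(2z+x)/(1-\theta),\\
w'/w&=g:=(1+\theta)k-1,\quad & w''/w&=-(1+\theta)W+2\theta^2k^2-2(1+\theta)k,\\
v'/v&=j:=z+\omega g, & v''/v&=\omega\left(2zg+w''/w-wg^2\right).
\end{aligned}
\end{equation}
Note that
\begin{equation}\label{A:aux}
\frac{w''}{w}\le-(1+\theta)W+g^2-1,\qquad j=\xi-\omega+\chi k=\frac{(N+1)(\xi-\omega)}{E},\qquad (N+1)k=-nj .
\end{equation}
After multiplication by $ue^v/v$, the terms $u^2F_{uu}$, $uvF_{uv}$ and $v^2F_{vv}$ equal $Nu-2$, $1-v$ and $v(1-n)$. With \eqref{A:dF} and the last identity in \eqref{A:aux},
\begin{equation}\label{A:H}
\cH=-(N+1)W+n\frac{v''}{v}-(u+2)k^2-\left[2n+u(n-2)\right]kj+v(1-n)j^2 .
\end{equation}

\medskip\noindent\textbf{Case 1: $n\ge0$ and $w>x$.}
Here $t>1$, so $u<1$ and $n<v<1+n$. Also $k\le0<j$ and $g<0$, so $z=j+\omega|g|\le\xi$. Hence $W>2\xi z>j^2$ and $v''/v\le\omega(1-2\omega-w)g^2<0$. The terms of \eqref{A:H} in $k^2$ and $kj$ sum to at most $(u+2)(n|k|j-k^2)\le\frac34n^2j^2$. Finally, $\frac34n^2+v(1-n)\le1$: use $v<1+n$ if $n\le1$, and $v>n$ if $n\ge1$. So $\cH\le-W+j^2<0$.

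\medskip\noindent\textbf{Case 2: $n\ge0$ and $w\le x$.}
Now $k\ge0$, $J:=-j\ge0$, $z\ge\xi$, and $\Omega:=z+J=-\omega g\in(0,\omega]$. By \eqref{A:der}, $\omega w''/w\le-2(1+\theta)k\Omega\le-2kJ$. Therefore
\[
\cH<-\xi(2\xi+x)-2nz\Omega-n(e^w-1)\Omega^2+u(n-2)kJ+v(1-n)J^2 .
\]
Since $N>un/v$, we have $uk\le vJ$. So the last two terms have a nonpositive sum if $n\ge1$. It remains to prove, for $0\le n<1$, that
\begin{equation}\label{A:star}
v(1-n)J^2\le\xi(2\xi+x)+2nz\Omega+n(e^w-1)\Omega^2 .
\end{equation}

\emph{Step 1: bounds on $S$.} Let $R=\rho(x)/\rho(w)\le1$, so that $S=p(1+Rv/u)$. We claim that
\begin{equation}\label{A:S}
S\le e^n,\qquad\text{and}\qquad S\le1+n\ \text{ if } R\le1/2 .
\end{equation}
If $t\ge1$, then $S\le\sigma=1+n$. If $t<1$, then \eqref{eq:F} and $Y>1$ give $(1+v/u)e^{-v}<e^{u-p}$, so $y:=\log(1+v/u)<\sigma-p$. Hence $S\le pe^y<pe^{-p}e^\sigma\le e^n$. If also $R\le1/2$, then $p<2-y$ gives $S-p\le(1-y/2)(e^y-1)\le y<\sigma-p$. This proves \eqref{A:S}. In particular, $S(1-n)\le1$. Since $v=Aq(w)$ and $\Omega^2\le1-q(w)$, we also have
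\begin{equation}\label{A:Om}
v\Omega^2\le A/4,\qquad v\Omega\le 2A/(3\sqrt3)<2A/5 .
\end{equation}

\emph{Step 2: $x\le4$.} If $x\le2$, then $\xi>.3$, and the left side of \eqref{A:star} is at most $(1-n^2)(1-\xi)^2<2\xi\le\xi(2\xi+x)$. If $2\le x\le4$, it is at most
\[
\frac{(1-n)A}{4}\le\frac1{4q(2)}<.29<4B(4)\le x\xi ,
\]
because $xB(x)$ decreases for $x\ge2$.

\emph{Step 3: $x\ge4$.} Now $\xi<.1$ and $A=S(1+\xi/x)\le S(1+\xi/4)$. Multiply \eqref{A:star} by $A/(v\Omega^2)$. Since $J/\Omega\le1-z$, the left side becomes at most $S(1-n)(1-z)^2+\xi/4$. By \eqref{A:Om}, the right side becomes at least $16\xi+n(5z+e^w)$. So it suffices to show that
\begin{equation}\label{A:star2}
S(1-n)(1-z)^2\le15\xi+n(e^w+5z).
\end{equation}
Put $\bar n=n+\xi<1.1$. As $k\le nJ\le n$, we have $z\le\bar n$. The hypothesis of the lemma gives $S(1+\xi/4)(1+z)\ge\varphi$.

Suppose first that $w\ge3/2$. By \eqref{A:S}, $e^{2\bar n}\ge\varphi$, so $\bar n>.24$. The right side of \eqref{A:star2} is then at least $e^{3/2}\bar n>1$, as required.

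Suppose next that $w\le3/2$. Then $\rho(w)>1/2$ and $\rho(x)<1/4$, so $S\le1+n$ and $(1+\bar n)(1+z)\ge\varphi$. The left side of \eqref{A:star2} is at most $(1-\bar n^2)(1-z)^2+3\xi$, and the right side is at least $\bar n(1+5z)+9\xi$. It is thus enough to prove that
\[
(1-\bar n^2)(1-z)^2\le\bar n(1+5z).
\]
If $z\ge1/4$, the number $9/16$ separates the two sides. If $z\le1/4$, then $\bar n\ge4\varphi/5-1>1-1/\sqrt2$, so $1+\bar n+2\bar n^2\le5\bar n$. The number $y=(1+\bar n)(1+z)\ge\varphi$ satisfies $y^2-y\ge1$. Dividing by $(1+z)^2$ gives $(1-z)^2\le(1+z)^{-2}\le(1+\bar n)(\bar n+z)$. Hence
\[
(1-\bar n^2)(1-z)^2\le(1+\bar n)(\bar n+z)-\bar n^2(1-2z)=\bar n+z(1+\bar n+2\bar n^2)\le\bar n(1+5z).
\]

\medskip\noindent\textbf{Case 3: $n=-b<0$.}
Differentiating $v=(\lambda u^2/p)\rho(w)/\rho(x)$ gives a second expression,
\[
v''/v=j^2-2W-2k^2-(1-\omega)w''/w+\psi(w)g^2-\psi(x).
\]
Insert it in \eqref{A:H} and use \eqref{A:aux}. This yields $\cH\le-EW+\mathcal Q+bG$, where
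\begin{align*}
\mathcal Q&=\left[v(1+b)-b\right]j^2+\left[2b+u(2+b)\right]kj-(2\sigma+u)k^2,\\
G&=\psi(x)-\psi(w)+\left[1-\omega-\psi(w)\right](g^2-1).
\end{align*}
We have $k=\beta j$ with $\beta=b/(N+1)\le b/(1+b)$. So $(2+b)\beta\le1+b$ and $b-\beta\ge b\beta$. As $\sigma=1-b$,
\[
\mathcal Q\le\left[\sigma(1+b)-b+2b\beta-2\sigma\beta^2\right]j^2=\left[\sigma-(b-\beta)^2+(2b-1)\beta^2\right]j^2\le\sigma j^2 .
\]
Thus $\cH\le-EW+\sigma j^2+bG$, and $E>\sigma$ by \eqref{A:neg}.

If $w\ge x$, Lemma \ref{lem:sign}(iv) gives $-1\le g\le0$ and $0\le j\le z\le2\xi$. So $G\le0$ and $W>2\xi z\ge j^2$, whence $\cH<0$.

If $w<x$, let $\delta=1-w/x\in(0,1)$ and $\eta=1-\xi$. Here $k<0$, so $z<\xi$. Since $x\ge2\eta$, we have $q(x)\ge2\eta/(1+\eta)$. The hypothesis then gives
\[
\varphi\le\frac{S(1+\xi)}{q(x)}\le\frac{S(2-\eta)(1+\eta)}{2\eta}\le\frac{9S}{8\eta},
\]
so $\eta<.7S$. Moreover, $u=\theta tS$ and $v\ge(1-\theta)tS$, so $S<tS\le\sigma<1$. By \eqref{A:neg},
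\[
\frac{E}{bS}\ge\frac tb+\frac{t}{(t-1)\sigma}\ge\frac{2t}{\sqrt{(t-1)b\sigma}}\ge8 .
\]
Convexity of $B$ gives $\omega-\xi\le\delta\eta$. Hence $|k|\le\delta/10$, $|j|\le.9\delta$ and $0\le g^2-1\le.44\delta$. It follows that
\[
bG\le b\eta^2+.44\,\delta\eta\le\sigma(.125+.31\delta).
\]
Also $\xi>.3$, $2z+x\ge2-2|k|\ge1.8$ and $1-\theta<1-\delta$. So $W\ge.54/(1-\delta)\ge.54(1+\delta+\delta^2)$. Altogether, $\cH\le\sigma(-.415-.23\delta+.27\delta^2)<0$.
\end{proof}

\subsection*{Comparative statics}

We use the theorem of \citet{wilkie1996}: a subset of $\mathbb R$ that is first-order definable, with parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals.

\begin{proof}[Proof of Proposition \ref{prop:main}]
The assumption $d\le d^*$ means $K\ge\varphi$. Define
\[
\Gamma(p,x)=\frac{pe^{-p}}{x}\left(1-\frac{\cA(p,x)}{K}\right),\qquad I(p,x)=\cA(1+z)=\cA-x\cA_x .
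\]
By \eqref{A:eq}, $\cE$ is homeomorphic to the level set $\Gamma=1/C$, with $a=\cA/K=1-xe^p/(Cp)$.

\medskip\noindent\textbf{Part 1.}
We have $\Gamma_x=pe^{-p}(I-K)/(Kx^2)$. By Lemma \ref{lem:key}, $I_x=-x\cA_{xx}<0$ wherever $I=K$. So every critical point of $\Gamma(p,\cdot)$ is a nondegenerate local maximum, and there is at most one. Thus $\Gamma(p,\cdot)=1/C$ has at most two solutions.

\medskip\noindent\textbf{Part 2.}
We first show that the Jacobian determinant of $(MU_h,MU_l)$ at an equilibrium has the sign of $\Delta$. By \eqref{eq:MU}, $MU_h-MU_l$ is a positive multiple of $F$. At fixed $a$, the change of variables from $(s_h,s_l)$ to $(\log x,\log p)$ reverses orientation. In the new variables, the gradients of $MU_h$ and $F$ are positive multiples of $(-1,1-p)$ and $(z,-\Sigma)$, whose determinant is $\Delta$. The two changes of sign cancel.

So $\Delta>0$ along a stable branch, which is therefore smooth. Differentiating \eqref{eq:h} and $\cA=Ka$ with respect to $\log a$ gives
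\begin{equation}\label{A:cs}
\hat p=\frac{1-zr}{\Delta}=\frac{K-I}{K(1-a)\Delta},\qquad \hat x=(1-p)\hat p-r=\frac{1-p-r\Sigma}{\Delta}.
\end{equation}
Where $\hat p=0$, we have $I=K$ and the derivative of $I$ is $rx^2\cA_{xx}>0$. Hence $\hat p$ crosses zero at most once, and from above. If $\hat p\le0$ and $p\le1$, the first formula for $\hat x$ shows that it is negative. If $p>1$, then $n\ge0$ and $\Sigma>0$, and the second formula does.

\medskip\noindent\textbf{Part 3.}
Let $\Pi_0$ be the open set of $p$ such that $\cA(p,x)<K$ for some $x$. Note that $\Gamma\to-\infty$ as $x\to0$, and $\Gamma\le pe^{-p}/x$. For $p\in\Pi_0$, $\Gamma(p,\cdot)$ therefore has a unique, nondegenerate maximizer. The maximum $\Gamma^*(p)>0$ is smooth on $\Pi_0$. It is definable, and so is its derivative.

The values of $p$ in $\cE$ form the set $\Pi=\{p\in\Pi_0:\Gamma^*(p)\ge1/C\}$. It is compact and definable, hence a finite union of disjoint closed intervals, possibly degenerate. Each $p\in\Pi$ occurs at arrival rates $a_-(p)\le a_+(p)$, one from each side of the maximizer. These functions have compact graphs, so they are continuous. They coincide at the endpoints of each interval, where $\Gamma^*=1/C$. Thus the components of $\cE$ correspond to the intervals of $\Pi$.

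Take such an interval $[p_1,p_2]$, and let $a^*=a_\pm(p_2)$. Let $\underline a\le a<a'\le a^*$, and let $p$ be the largest value that occurs at $a$ in the component. Then $a_-(p)<a'\le a_-(p_2)$, so $a_-(p')=a'$ for some $p'\in(p,p_2]$. This proves strict monotonicity on $[\underline a,a^*]$. The same argument with $a_+$ applies on $[a^*,\bar a]$.

By Wilkie's theorem, $\Gamma^*$ has finitely many critical values. Where $\Gamma>0$ and $\Gamma_x=0$, we have $z=(K-\cA)/\cA$, and $\Gamma_p$ is a negative multiple of $\Delta$. If $1/C$ is not a critical value, then $\Delta\ne0$ at $(a^*,p_2)$. The implicit function theorem applied to \eqref{A:eq} then extends the component to both sides of $a^*$.

\medskip\noindent\textbf{Part 4.}
We must show that $\Pi$ is an interval. We begin with $\Pi_0$. Let $\cA(p_0,x_0)<K$ and $0<p_1<p_0$. Choose $X>x_0$ with $2B(X)<p_1$, and minimize $\cA$ on $[p_1,p_0]\times[x_0,X]$. If a minimizer has $p>p_1$, then $\Sigma\le0$. Lemma \ref{lem:sign} gives $n<0$, $w>x$ and $z>0$, so $x=X$. But then $S<v<1$ and $\theta>p_1$, so $E\Sigma>p_1-2B(X)>0$, a contradiction. Hence $p_1\in\Pi_0$, and $\Pi_0$ is an interval.

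\emph{Small $c$.} By Wilkie's theorem, $\Gamma^*$ is monotone on each side of some compact subinterval of $\Pi_0$. Once $1/C$ is below its positive minimum on that subinterval, $\Pi$ is an interval.

\emph{Small $d$.} It suffices to prove that, for large $K$, the Hessian of $\Gamma$ is negative definite at every critical point with $\Gamma>0$. All critical points of $\Gamma^*$ are then strict local maxima, so its upper level sets are intervals.

At such a point, $I=K$ and $\Delta=0$. By Lemma \ref{lem:sign} and \eqref{A:F}, $p<1$, $u<1$ and $0<z\le2$. Hence
\[
p\le Kq(x)=S(1+z)\le3(1+\lambda),
\]
and $x\to0$ as $K\to\infty$. If also $p\to0$, then $t\to\infty$ and $\theta\to0$, and \eqref{A:el} gives
\[
E\Delta=-(1+o(1))(N+1)-(1+o(1))\,n\omega .
\]
This is eventually negative, since $N+1>2|n|$ when $n<0$, which contradicts $\Delta=0$. So the points $(p,Kx)$ remain in a compact subset of $(0,\infty)^2$.

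Let $S_0(p)$ be the value of $S$ at $x=0$. On compact sets, $\Gamma(p,X/K)/K$ converges, with two derivatives, to
\[
\Gamma_0(p,X)=\frac{pe^{-p}}{X}\left(1-\frac{S_0(p)}{X}\right).
\]
It is thus enough to show that the Hessian of $\Gamma_0$ is negative definite at its critical points. In $X$, the only critical point is the nondegenerate maximum $X=2S_0$, with value $1/(4Z_0(p))$, where $Z_0=S_0e^p/p$. We need $Z_0''>0$ wherever $Z_0'=0$.

Fix $Z$ at the value of $Z_0$ at such a point, and vary $p$ with $y:=1+\lambda t=Ze^{-p}$. At $x=0$ we have $\lambda u=p(y-1)$ and $\sigma=uy$, and
\[
e^{p-u}F=Y-V,\qquad V:=(Y-1)e^{p-u}+Ze^{-\sigma}.
\]
By Lemma \ref{lem:t}, $V'=0$ at our point, and $Z_0''$ has the sign of $V''$. If $u'\le0$, then $\sigma'=y(u'-u)<0$ and $V'>0$. So $\lambda u'=y(1-p)-1>0$. Consequently,
\[
\lambda u''=y(p-2)<0,\qquad \lambda\sigma''=y\left[2-p-4y(1-p)\right]<0,
\]
and $V''>0$.
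\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\textbf{Part 1.} Here $1<K<\varphi$. Let $f(p,X)=(1+q(X))e^{-pq(X)}-1$. Then $f_X(p,0)=1-p$ and $f_{XX}(p,0)=p^2-p-1$. So we can fix $X>0$ such that $f_X<0$ and $f_{XX}<0$ for $p$ near $K$.

Take $Y=1/\lambda$ and $x=X/\lambda$, with $\lambda$ small. Equation \eqref{eq:F} becomes
\[
e^{u-p}-1=\lambda\left[\left(1+\frac vu\right)e^{-v}-1\right],\qquad v=\frac{p+\lambda u}{1-e^{-X/\lambda}}\;q\!\left(\frac{Xu^2}{p(p+\lambda u)}\right).
\]
Apply the implicit function theorem at $\lambda=0$, $u=p$, treating $e^{-X/\lambda}$ as a separate small parameter. This gives $u=p+\lambda f+O(\lambda^2)$, and hence
\[
\cA(p,X/\lambda)=(1+\lambda)p+\lambda^2f(p,X)+O(\lambda^3),
\]
locally uniformly and with two derivatives in $X$. For small $\lambda$, therefore, $z>0$, $\cA_{xx}<0$ and $I=p+O(\lambda)$. Choose $p$ near $K$ with $I=K$. Set $a=1/(1+z)$, and let $c$ solve \eqref{eq:h}. This is an interior equilibrium with $p,u>1$.

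By Lemma \ref{lem:sign}(iii), $H$ is strictly increasing in $p\ge1$, with $\Delta>0$. So the equilibrium lies on a branch of highest equilibria. In \eqref{eq:MU}, $p$ increases with $s_h$, while $u$ and $v$ increase with $s_l$. As $p,u>1$, both diagonal entries of the Jacobian are negative. Its determinant is positive, so the branch is locally stable. By \eqref{A:cs} and $\cA_{xx}<0$, $\hat p$ crosses zero from below.

\medskip\noindent\textbf{Part 2.}
Choose $a_0<1/2$ so small that $\kappa:=\big(1+1/(2Ka_0)\big)/Y>1$, and choose $c$ with $KCa_0(1-a_0)=1$. For fixed $\zeta>0$ and small $\lambda$, let $a$ be the solution near $a_0$ of $KCa(1-a)=1+\lambda\zeta$. By \eqref{eq:rates} and \eqref{eq:h}, interior equilibria are the solutions of $F=0$ and
\[
1+\lambda t=(1+\lambda\zeta)e^{-p}\rho(x),\qquad\text{where } x=\frac{(1+\lambda\zeta)pe^{-p}}{Ka}.
\]
Write $p=\lambda P$. All solutions satisfy $t\le\zeta$ and $P\le\zeta$. After division by $\lambda$, both equations are smooth in $(P,t,\lambda)$ at $\lambda=0$, where they read
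\[
YP(t-1)=t,\qquad t=\zeta-\kappa YP .
\]
Their nonnegative solutions have $t>1$ and $\zeta=t+\kappa t/(t-1)$. This function of $t$ is strictly convex, with its minimum at $1+\sqrt\kappa>2$.

Pick $1<t_1<t_2=2<t_3<1+\sqrt\kappa$, and let $\zeta_1>\zeta_2>\zeta_3$ be the corresponding values. For each $\zeta_i$, the limit system has exactly two solutions. Both are nondegenerate, and $t_i$ gives the larger $P$. By compactness and the implicit function theorem, the highest equilibrium exists for small $\lambda$ and converges to this solution. Hence
\[
\frac u\lambda\to\frac{t_i^2}{Y(t_i-1)},
\]
which is strictly smallest for $t_i=2$. Since $v=O(\lambda^2)$ and $ds_l=(1+o(1))u/(Ka_0)$, the claim holds for all small $\lambda$.
\end{proof}

\end{document}
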